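\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Short Proof of Spectral Gap Bounds\\ for Networks with Prescribed Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Atay, B\i y\i ko\u{g}lu and Jost that broad classes of degree sequences have connected realizations with a small spectral gap $\lambda_1$. Consider a graphic sequence of $n$ positive integers with sum $2m$ and maximum $\Delta$, and let $c$ be the sum of the integers in $[1,\Delta]$ that occur fewer than twice. We obtain $\lambda_1\le 4/(m-\Delta/2)$ if $c=0$, $n\ge4\Delta$ and $2m\ge2n+\Delta$. We obtain $\lambda_1\le 2c/(m-\Delta/2)$ if all degrees are at least $2$ and $n\ge4\Delta+2$, which weakens the original hypotheses. Both bounds come from one count at the optimum of a linear program. We also recover the bounds for $k$-regular sequences and their two standard small-world variants when $k\ge2$ and $n\ge2k+2$. The regular bound, originally stated also for $n=2k+1$, is false there for even $k\ge6$.
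\end{abstract}

\section{Introduction}

The degree distribution is usually the first statistic reported for a large network, and the familiar models can be told apart by it. All degrees agree in a regular network. They nearly agree in the small-world models \cite{WS,NW}, and they follow a power law under preferential attachment \cite{BA}.

When the vertices carry coupled dynamical systems, one would like to know how much this statistic says about synchronization. For diffusive coupling, a small spectral gap $\lambda_1$ of the Laplacian obstructs the synchronization of chaotic units \cite{JJ,BP}. Atay, B\i y\i ko\u{g}lu and Jost \cite{ABJ} showed that several large classes of degree sequences have connected realizations with small $\lambda_1$; see also the later studies \cite{Wu,ABJ2}. They divide the sequence into two halves, realize each half, and join the two graphs by a few edges. The difficulty is that a half of a graphic sequence need not be graphic. This leads to an induction for sequences in which every degree occurs, and to a separate repair procedure when degrees are missing.

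Here we never realize the halves separately. We allow edge weights in $[0,1]$ and minimize the weight between the two halves. Duality produces a clique that meets every edge between them, and counting the weight at this clique bounds the minimum. Rounding to a graph costs at most one more edge. This proves the two general theorems of \cite{ABJ}, for full sequences and for sequences with missing degrees, with their stated constants. The regular and the standard small-world sequences need only explicit weights, provided that the base degree $k$ and the number $n$ of vertices satisfy $k\ge2$ and $n\ge2k+2$. The proofs use linear programming duality and the Rayleigh principle, and no theorem about degree sequences.

Several ingredients have earlier sources. The plan of a balanced small cut, made connected by switching edges, is that of \cite{ABJ}. Rounding along pairs of odd cycles is due to Fulkerson, Hoffman and McAndrew \cite{FHM}. We follow the form given by Barrus \cite{Barrus}, and \cite{BKPR} is a recent application. Erd\H{o}s, Hartke, van Iersel and Mikl\'os \cite{EHIM} compute the least number of edges across a given partition by weighted matching, and note which switches preserve the number of such edges. The partition into odd and even positions appears in \cite{JMYY}, where a large cut is wanted. Our count is of Erd\H{o}s--Gallai type \cite{EG}; for the effect of gaps on whether a sequence is graphic, see \cite{BHJW}. What we add is the bound on the cost of rounding and the estimate of the cut through the clique.

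\section{Degree sequences}

Graphs are finite and simple. Throughout, $\pi=(d_1,\dots,d_n)$ is a sequence of positive integers with even sum $2m$, maximum $\Delta$ and minimum $\delta$. A graph with these degrees is a \emph{realization} of $\pi$, and $\pi$ is \emph{graphic} if it has one. The \emph{volume} of a vertex set $X$ is $\vol X=\sum_{v\in X}d_v$.

Divide the vertices $1,\dots,n$ into two nonempty \emph{sides} $S$ and $T$. A pair $uv$ is \emph{crossing} if it meets both sides. Put $\gamma_{uv}=1$ for crossing pairs and $\gamma_{uv}=0$ for the others. A \emph{fractional realization} gives each pair of distinct vertices a weight $x_{uv}\in[0,1]$ so that $\sum_{v\ne u}x_{uv}=d_u$ for all $u$. If one exists, let
\[
\tau=\min_x\sum_{uv}\gamma_{uv}x_{uv}
\]
be the least crossing weight. Fix a minimizer $x$ that is an extreme point of the polytope of fractional realizations. By complementary slackness \cite{Schrijver}, there are real numbers $z_1,\dots,z_n$ such that
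\begin{equation}\label{cs}
x_{uv}=1\ \text{ if } z_u+z_v>\gamma_{uv},\qquad
x_{uv}=0\ \text{ if } z_u+z_v<\gamma_{uv}.
\end{equation}
We first pass from weights to graphs.

\begin{lemma}\label{round}
If $\pi$ has a fractional realization, then it has a realization with at most $\tau+1$ crossing edges.
\end{lemma}

\begin{proof}
Consider the graph formed by the pairs with $0<x_{uv}<1$. It has no vertex of degree one, since the $d_u$ are integers. The incidence vectors of its edges are linearly independent, since $x$ is extreme. So no component has more edges than vertices or contains an even cycle, and the graph is a disjoint union of odd cycles. Consecutive weights on a cycle add up to $1$, so all equal $1/2$. The total weight $m$ is an integer, so the number of cycles is even.

On these cycles $z_u+z_v=\gamma_{uv}$, by \eqref{cs}. A cycle has an even number of crossing pairs, so the alternating sum of its equations shows that $2z_u$ is an even integer at each of its vertices. If no $z_u$ on the cycle were zero, the signs would alternate, which is impossible on an odd cycle. Choose on each cycle a \emph{root} $u$ with $z_u=0$.

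Pair the roots so that at most one pair is crossing. For each pair $uv$ of roots, replace $x_{uv}\in\{0,1\}$ by $1-x_{uv}$. Then add $\pm1/2$ alternately around each cycle, starting and ending at its root with the sign that restores the root's degree. The result is a realization. The change $\varepsilon$ in the weights sums to zero at every vertex, so the crossing weight grows by
\[
\sum_{uv}\gamma_{uv}\varepsilon_{uv}=\sum_{uv}(\gamma_{uv}-z_u-z_v)\,\varepsilon_{uv}.
\]
Only a crossing pair of roots contributes to the last sum, and it contributes at most $1$.
\end{proof}

Next we make the graph connected.

\begin{lemma}\label{connect}
Suppose a realization has $t$ crossing edges. Assume either that $\delta\ge2$, or that $t\le2$ and $\vol X\ge2|X|$ for both sides $X$. Then there is a connected realization with $t$ crossing edges if $t\ge1$, and with two if $t=0$.
\end{lemma}

\begin{proof}
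A \emph{switch} replaces edges $uu'$ and $vv'$ from different components by $vu'$ and $uv'$. If $t=0$, switch an edge in $S$ with an edge in $T$, so that $t=2$. Now let $t\ge1$ and suppose the graph is disconnected. If $uu'$ lies on a cycle and $v$ is on the side of $u$, the switch merges two components and preserves $t$. It suffices to find such $u$ and $v$, and to repeat.

Some component $C$ meets both sides. If $\delta\ge2$, take $u$ on a cycle in another component, and take $v$ in $C$. In the second case, some side $X$ meets two components. It spans $(\vol X-t)/2\ge|X|-1$ edges and is disconnected, so it spans a cycle. Take $u$ on this cycle and $v\in X$ in another component.
\end{proof}

It remains to bound $\tau$. In the \emph{alternating partition} we order the degrees as $d_1\ge\dots\ge d_n$ and put the odd indices in $S$ and the even indices in $T$. Since $0\le d_1-d_2+d_3-\cdots\le\Delta$, we have
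\begin{equation}\label{balance}
\vol S\ge m,\qquad \vol T\ge m-\Delta/2 .
\end{equation}
Call an integer \emph{repeated} if it occurs at least twice in $\pi$.

\begin{lemma}\label{count}
Let $\pi$ be graphic with $p$ repeated values, and let $c$ be the sum of the other integers in $[1,\Delta]$. For the alternating partition,
\[
\tau\le\max\{0,\ c+p+\Delta+1-\lfloor n/2\rfloor\}.
\]
\end{lemma}

\begin{proof}
Put
\[
U=\{u\in S: z_u\ge\tfrac12\}\cup\{u\in T:z_u>\tfrac12\},\qquad h=|U|.
\]
By \eqref{cs}, every pair inside $U$ has weight $1$, so $h\le\Delta+1$. Also, every crossing pair of positive weight meets $U$, so we may assume $h\ge1$.

For a vertex $w$, let $U_w$ be the part of $U$ on the side of $w$. Let $a_w=\sum_{u\in U_w}x_{uw}$, with the convention $x_{ww}=1$. We claim that
\begin{equation}\label{pair}
a_w+a_{w'}\ge\min\{h,d_w,d_{w'}\}\quad\text{for every crossing pair } ww'.
\end{equation}
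Call $w$ \emph{short} if $a_w<|U_w|$; a short vertex lies outside $U$. If neither vertex is short, the left side of \eqref{pair} is $h$. Otherwise let $w$ be short, with $z_w\le z_{w'}$ if both are. Then $z_w+z_u\le0$ for some $u\in U_w$. The vertices of that side outside $U$ have smaller $z$ than $u$, so by \eqref{cs} all the weight at $w$ goes to $U$. Moreover, if $v\in U_{w'}$ and $x_{wv}>0$, then $x_{w'v}=1$: either $w'$ is not short, or $z_{w'}+z_v\ge z_w+z_v\ge1$. Hence $d_w\le a_w+a_{w'}$, which proves \eqref{pair}.

Now we count. For $1\le j\le\Delta$ put
\[
\ell_j=\min\{h,j\}-|\{u\in U:d_u<j\}|\le j .
\]
Then $\sum_j\ell_j=h\Delta-\binom h2-\sum_{u\in U}(\Delta-d_u)=\vol U-\binom h2$, which is the total weight of the pairs meeting $U$. Put $b_w=a_w$ for $w\notin U$, and $b_w=|\{u\in U_w:u\le w\}|$ for $w\in U$. The noncrossing pairs meeting $U$ have total weight $\sum_wb_w-h$. Therefore
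\begin{equation}\label{identity}
\tau=h+\sum_j\ell_j-\sum_wb_w .
\end{equation}

If $j$ is repeated, the last two vertices $w,w'$ of degree $j$ form a crossing pair, and all vertices after them have smaller degree. So \eqref{pair} gives
\[
b_w+b_{w'}\ge a_w+a_{w'}-|\{u\in U:d_u<j\}|\ge\ell_j .
\]
The other $\ell_j$ add up to at most $c$. The vertices not yet used contain $\lfloor n/2\rfloor-p$ disjoint crossing pairs. Each has $b_w+b_{w'}\ge1$, by definition if it meets $U$ and by \eqref{pair} otherwise. Thus \eqref{identity} gives $\tau\le h+c-(\lfloor n/2\rfloor-p)$.
\end{proof}

\section{Networks with small spectral gap}

Let $G$ be a connected graph with adjacency matrix $A$ and diagonal degree matrix $D$. Coupling copies of a map $f$ along $G$ with strength $\kappa$ gives the system $y\mapsto(I+\kappa L)f(y)$, where $f$ acts on each coordinate and $L=D^{-1}A-I$. The \emph{spectral gap} $\lambda_1(G)$ is the least positive eigenvalue of $-L$. We include the standard estimate of $\lambda_1$ by a cut \cite{Chung}.

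\begin{lemma}\label{gap}
If $G$ is connected and has $t$ crossing edges, then
\[
\lambda_1(G)\le \frac{2t}{\min\{\vol S,\vol T\}} .
\]
\end{lemma}

\begin{proof}
Let $g=1/\vol S$ on $S$ and $g=-1/\vol T$ on $T$. Then $\sum_vd_vg_v=0$, so by the Rayleigh principle
\[
\lambda_1(G)\le\frac{\sum_{uv\in E(G)}(g_u-g_v)^2}{\sum_vd_vg_v^2}
=t\Bigl(\frac1{\vol S}+\frac1{\vol T}\Bigr).\qedhere
\]
\end{proof}

The theorems below are numbered as in the arXiv version of \cite{ABJ}. The first two do not need Lemma~\ref{count}.

\begin{theorem}\label{regular}
Let $k\ge2$ and $n\ge2k+2$, with $nk$ even. Then the sequence $(k,\dots,k)$ of length $n$ has a connected realization $G$ with
\[
\lambda_1(G)\le\frac4{m-k/2}.
\]
\end{theorem}

\begin{proof}
Take $|T|=\lfloor n/2\rfloor$, so that both volumes are at least $m-k/2$. On a side with $N\ge k+1$ vertices, give weight $1$ to the edges of a spanning cycle and weight $(k-2)/(N-3)$ to the other pairs, if there are any. Thus $\tau=0$. Lemmas~\ref{round} and~\ref{connect} give a connected realization with at most two crossing edges, and Lemma~\ref{gap} applies.
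\end{proof}

The two small-world sequences displayed in \cite{ABJ} arise from a regular network by adding, or by rewiring, $s$ edges. With exponents denoting multiplicities, they are
\begin{equation}\label{sw}
\bigl((k+1)^{2s},\,k^{n-2s}\bigr)\qquad\text{and}\qquad
\bigl((k+1)^{s},\,k^{n-2s},\,(k-1)^s\bigr).
\end{equation}

\begin{theorem}\label{small}
Let $k\ge2$, $n\ge2k+2$ and $1\le s\le n/2$, with $nk$ even. Then each sequence in \eqref{sw} has a connected realization $G$ with
\[
\lambda_1(G)\le\frac{2(s+2)}{m-k-s}.
\]
\end{theorem}

\begin{proof}
Start with the weights of the previous proof, and choose disjoint pairs $u_iw_i$ with $u_i\in S$ and $w_i\in T$ for $1\le i\le s$. For the first sequence, give these pairs weight $1$. For the second, move the unit weight from $w_iw_i^+$ to $u_iw_i^+$, where $w_i^+$ follows $w_i$ on the cycle through $T$. In both cases the crossing weight is $s$, and both volumes exceed $m-k-s>0$.

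If $\delta\ge2$, apply Lemmas~\ref{round}, \ref{connect} and~\ref{gap}. Otherwise we have the second sequence with $k=2$. The weights then already form a connected graph, namely the cycle through $S$ with paths attached, and Lemma~\ref{gap} applies directly.
\end{proof}

\begin{remark}
The argument in \cite{ABJ} makes the $s$ changes in a particular $k$-regular graph, which has two crossing edges and volumes at least $nk/2-k$. For any connected graph obtained in that way, the same bound follows from Lemma~\ref{gap} whenever $R=m-k-s>0$. After additions, $t\le s+2$ and both volumes are at least $R$. After replacements in which $i$ of the new edges are noncrossing, $t\le s+2-i$ and both volumes are at least $R-i$. This suffices if $R\ge s+2$, and otherwise $\lambda_1\le2$ does. We do not claim the bound for arbitrary changes to an arbitrary regular graph.
\end{remark}

We come to the two general results. The first concerns \emph{full} sequences, in which no integer between $1$ and $\Delta$ is missing.

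\begin{theorem}\label{full}
Let $\pi$ be graphic, with $n\ge4\Delta$ and $2m\ge2n+\Delta$, and suppose that each of $1,\dots,\Delta$ is repeated. Then $\pi$ has a connected realization $G$ with
\[
\lambda_1(G)\le\frac4{m-\Delta/2}.
\]
\end{theorem}

\begin{proof}
Use the alternating partition. Lemma~\ref{count} with $c=0$ and $p=\Delta$ gives $\tau\le1$, so Lemma~\ref{round} gives a realization with at most two crossing edges. By \eqref{balance}, $\vol S\ge n+1\ge2|S|$ and $\vol T\ge n\ge2|T|$. Now apply Lemmas~\ref{connect} and~\ref{gap}.
\end{proof}

The second allows missing degrees.

\begin{theorem}\label{missing}
Let $\pi$ be graphic, with $\delta\ge2$ and $n\ge4\Delta+2$. Let $c$ be the sum of the integers in $[1,\Delta]$ that are not repeated. Then $\pi$ has a connected realization $G$ with
\[
\lambda_1(G)\le\frac{2c}{m-\Delta/2}.
\]
\end{theorem}

\begin{proof}
Use the alternating partition. Since $1$ is missing, $c\ge1$ and $p\le\Delta-1$. Lemma~\ref{count} gives $\tau\le c-1$, so Lemma~\ref{round} gives a realization with $t\le c$ crossing edges. Lemmas~\ref{connect} and~\ref{gap}, with \eqref{balance}, finish the proof unless $c=1$ and $t=0$.

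In that case each of $2,\dots,\Delta$ occurs on both sides. If $\Delta\ge3$, take $u\in S$ of degree $3$ and $v\in T$ of degree $2$, and replace an edge $uw$ by $vw$. This exchanges the degrees of $u$ and $v$, creates exactly one crossing edge, and leaves both volumes at least $m-\Delta/2$. The same two lemmas now apply. If $\Delta=2$, then $m=n\ge10$, and the $n$-cycle has $\lambda_1=1-\cos(2\pi/n)\le2\pi^2/n^2<2/m$.
\end{proof}

\begin{remark}
Theorem~4 of \cite{ABJ} assumes $\delta\ge2$, $n\ge6\Delta$, and that every degree present is repeated. Our $c$ is then the sum of the missing degrees, so that theorem is a special case of Theorem~\ref{missing}.
\end{remark}

Theorems~1 and~2 of \cite{ABJ} are stated for $k<n/2$, which also permits $n=2k+1$. The following example shows why we exclude this value.

\begin{example}
Let $k\ge6$ be even, and let $G$ be any connected $k$-regular graph on $2k+1$ vertices. Its complement is also $k$-regular. An adjacency eigenvector of $G$ orthogonal to the constants, with eigenvalue $\theta$, has eigenvalue $-1-\theta\ge-k$ in the complement. Hence $\theta\le k-1$, and
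\[
\lambda_1(G)\ge\frac1k>\frac4{k^2-k/2}=\frac4{m-k}.
\]
The first inequality is a case of a bound of Fiedler \cite{Fiedler}. So no realization satisfies the bound $4/(m-k)$ stated in \cite{ABJ}.
\end{example}

\section{Discussion and conclusion}

The original proofs of the two general theorems use the Havel--Hakimi theorem, a criterion for connected realizations, an induction showing that full sequences are graphic, and an induction that balances the halves. For missing degrees they add a procedure that introduces auxiliary vertices, two further inductive claims, and a step that removes those vertices again. Here the balancing is the alternating sum behind \eqref{balance}, and both theorems follow by substituting values into Lemma~\ref{count}. The only additional tool is complementary slackness.

Working with the whole sequence also disposes of two points that the original argument leaves untreated. First, the halves can have odd sums. For instance, $(3^8,2^2,1^2)$ satisfies the hypotheses of Theorem~\ref{full}, but its halves $(3^4,2,1)$ are not graphic. Second, rejoining the repaired halves must not create a double edge. In our proof, parity is absorbed by the one extra edge in Lemma~\ref{round}, and double edges are excluded by the constraint $x_{uv}\le1$.

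The proof remains constructive. Under the hypotheses of Theorem~\ref{full} or~\ref{missing}, one sorts the degrees, solves a linear program, rounds its odd cycles, and makes local changes until the graph is connected.

\end{document}
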